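# The Optimal Cost of the Multiple Depot, Terminal Hamiltonian Path Problem on Uniform Random Points in a Square

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Multiple Depot, Terminal Hamiltonian Path Problem, $k$ salesmen leave distinct depots, share $n$ destinations with at least one each, and finish at distinct terminals in any order. For independent uniform points in the unit square and every $1\le k\le n$, we determine the optimal Euclidean length up to a factor that tends to 1 in probability as $n\to\infty$. There are two transitions. At $k$ of order $n/\ln n$, the cost passes from that of one travelling salesman tour to that of one assignment of depots to terminals. As $k$ approaches $n$, it passes from one assignment to two: if $k\gg n/\ln n$ and $n-k=n^{\alpha+o(1)}$, the ratio of the optimal cost to the assignment cost tends to $\min\{2,\sqrt{7-6\alpha}\}$.

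**Keywords**

Multiple Depot Routing, Hamiltonian Path Problem, Probabilistic Analysis, Optimal Matching.

## I. INTRODUCTION

An instance of the Multiple Depot, Terminal Hamiltonian Path Problem (MDTHPP) consists of $k$ depots, $k$ terminals and $n\ge k$ destinations. A solution is a set of $k$ paths such that (1) the paths lead from distinct depots to distinct terminals, paired in any way, (2) every path contains a destination and (3) every destination lies on exactly one path. Let $C_{opt}$ be the least total length of a solution. Rathinam and Sengupta [14] studied the worst case of this problem through a Lagrangian bound built on constrained forests. We use their formulation, but none of their approximation results.

We ask how $C_{opt}$ depends on the number of salesmen when all the points are independent and uniform in the unit square. For $k=1$, the theorem of Beardwood, Halton and Hammersley [6] gives $C_{opt}\sim\beta\sqrt n$, where $\beta$ is the constant of the Travelling Salesman Problem (TSP). For $k=n$, the problem splits into two assignment problems, as noted for the forest problem in [14]. Its cost then has order $\sqrt{n\ln n}$ by the theorem of Ajtai, Komlós and Tusnády [1]. We prove that one formula covers both ends and everything between them:

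$$C_{opt}\sim\sqrt n\,\Psi(t)\ \text{ in probability},\qquad t=\frac{k}{4\pi n}\left(\ln k+6\ln\min\Big\{\sqrt n,\frac{n}{n-k}\Big\}\right).\tag{1}$$

The function $\Psi$ is continuous and strictly increasing, with $\Psi(0)=\beta$ and $\Psi(t)\sim\gamma\sqrt t$ as $t\to\infty$ for a constant $\gamma>0$. We characterize it variationally and have no closed form for it. The second term of $t$ is the price of condition (2). One consequence is that raising the number of destinations from $k$ to $2k$ asymptotically *halves* the optimal cost.

The closest routing result we know is that of Baltz et al. [4], who consider closed tours from random depots. There the TSP constant persists for all $k=o(n)$. With separate terminals, (1) shows that it persists exactly when $k=o(n/\ln n)$. Barthe and Bordenave [5] and Goldman and Trevisan [11] prove limit laws for problems on two random point sets, but for ordinary length their theorems need dimension at least three.

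Also related is the work on planar random assignment. Ambrosio, Stra and Trevisan [2] found the constant for squared distances. Armegioiu, Goldman, Grotto and Trevisan [3] recently found it on the torus for every finite exponent, and the Gaussian control problem and orthogonal splitting of Section III appear in their work. Huang et al. [12] treat ordinary distance in the square, using a truncation theorem of Müller [13] that we also use. We claim no novelty for the assignment constant. The MDTHPP requires two further things: the joint cost of transporting salesmen and visiting destinations, and the cost of two assignments coupled through a freely chosen middle layer.

Gladbach, Maas and Portinale [10] derive continuum limits of minimum-cost flows on random graphs. Proposition V.1 below is in that spirit, but their hypotheses do not cover integral, connected flows through Poisson points.

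### A. Our approach

We define the cost $\varphi(z)$, per unit area, of visiting random destinations while carrying a net flow $z$ of salesmen. For $k=O(n/\ln n)$, the MDTHPP reduces to minimizing $\int\varphi$ over flows from the depots to the terminals. We split the imbalance between depots and terminals into frequency bands and treat them from coarse to fine. This leads to a control problem whose value is $\Psi$.

For larger $k$, the main cost is that of passing each salesman through a destination of his own. The $n-k$ spare destinations absorb fluctuations on length scales above $\sqrt n/(n-k)$. Below that scale, both legs of the trip pay for them. We obtain the matching lower bound from two dual potentials, one per leg, that share their coarse part.

## II. PROBLEM FORMULATION

Let $S=[0,1]^2$. The depots $D$, terminals $T$ and destinations $U$ consist of $k$, $k$ and $n$ independent uniform points of $S$. We identify a finite set with its counting measure and a function on $S$ with the measure having that density. Put $m=T-D$. The letter $c$ denotes a constant that may change between occurrences. The symbols $O_P,o_P$ refer to bounds in probability, and "whp" means with probability tending to 1.

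For a linear functional $\mu$ that vanishes on constants, let

$$\|\mu\|=\sup\{\mu(f): f \text{ is 1-Lipschitz on }\mathbf R^2\}.$$

For a signed measure of total mass zero this is the optimal transport cost. In particular, $\|m\|$ is the cost of an optimal assignment of depots to terminals. For an integrable vector field $\sigma$, define $\partial\sigma(f)=\int\sigma\cdot\nabla f$, so that $\|\partial\sigma\|\le\int|\sigma|$. Fields on a square are extended by zero.

We use four known results.

- **(F1)** Any $j$ points in a square of side $L$ lie on a tour of length at most $cL\sqrt j$ [9].
- **(F2)** The shortest tour through a unit Poisson process in a square of side $R$ has expected length $(\beta+o(1))R^2$ [6].
- **(F3)** $E\|m\|\le c\sqrt{k\ln 2k}$ and $E\|U-n1_S\|\le c\sqrt{n\ln 2n}$ [1].
- **(F4)** For each $\varepsilon>0$ there is $\delta>0$ with the following property. If $g$ is Lipschitz and $\int_{\mathbf R^2}(|\nabla g|-1)_+\le\delta$, then $g$ agrees with a $(1+\varepsilon)$-Lipschitz function outside a set of area at most $\varepsilon$. This is the theorem of [13] for the unit disc, restated without sequences.

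We need two relaxations. A *network* $\Gamma$ is a finite, weakly connected, directed multigraph whose vertices are points and whose arcs are segments. Let $|\Gamma|$ be its length and $\partial\Gamma=\sum_{(a,b)\in\Gamma}(\delta_b-\delta_a)$. The first relaxation is

$$N(X,\mu)=\inf\{|\Gamma|+\|\mu-\partial\Gamma\| : \text{the vertices of }\Gamma\text{ include }X\}.$$

It is monotone in $X$, 1-Lipschitz in $\mu$, and at least $\|\mu\|$. If $\mu$ is an integer measure on $X$, we may require $\partial\Gamma=\mu$, by adding the arcs of an optimal assignment for $\mu-\partial\Gamma$. Thus $N(X,0)$ is the length of a shortest tour of $X$.

The second relaxation is

$$C_2=\min\{\|\nu-D\|+\|T-\nu\| : 0\le\nu\le U,\ \nu(S)=k\}.$$

This is a minimum-cost flow problem, so some optimal $\nu$ is a set of $k$ destinations.

Finally, let $C_f$ be the constrained forest bound of [14]. It is the least cost of a spanning forest without depot-terminal edges in which each tree has exactly one depot and one terminal.

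**Lemma II.1:** (i) $C_2\le C_f\le C_{opt}\le C_2+c\sqrt n$.

(ii) If $k=O(n/\ln n)$, then $C_{opt}=N(U\cup D\cup T,m)+o_P(\sqrt n)$.

*Proof:* (i) Every solution is a constrained forest. In each tree of such a forest, the path from depot to terminal contains a destination. This gives the first two inequalities. For the third, take an integral optimum of $C_2$, let one salesman also tour the unused destinations by (F1), and shortcut. (Adding a tour to an assignment in this way follows [8].)

(ii) Orienting an optimal solution and adding a directed tour of $D$ gives $N\le C_{opt}+c\sqrt k$.

Conversely, take a network with $\partial\Gamma=m$. Add an auxiliary vertex with an arc to each depot and an arc from each terminal. Deleting this vertex from an Euler tour leaves $k$ walks, from distinct depots to distinct terminals, that cover $U$.

Divide $S$ into equal square cells of area asymptotic to $100\ln n/n$. By Chernoff bounds, whp each cell has at least $50\ln n$ destinations and fewer depots. Give each depot a private destination in its cell, and begin its walk with a round trip there. This costs $O(k\sqrt{\ln n/n})=o(\sqrt n)$. Shortcut the walks to a solution, retaining the private visits. ■

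## III. THE LIMIT FUNCTION

Let $P$ be a unit Poisson process in the plane. For a square $Q$ with side $R$ and centre $x_Q$, and for $z\in\mathbf R^2$, put

$$F_Q(z)=R^{-2}N\big((P\cap Q)\cup\{x_Q\},\ \partial(z1_Q)\big).$$

This is 1-Lipschitz in $z$ and at least $|z|$. Write $\varphi_R(z)=EF_Q(z)$ for axis-parallel $Q$.

**Proposition III.1:** The limit $\varphi=\lim_{R\to\infty}\varphi_R$ exists. It is radial, convex and 1-Lipschitz, and

$$\max\{\beta,|z|\}\le\varphi(z)\le\beta+|z|.\tag{2}$$

For each $K$, the error $e_K(Q)=\sup_{|z|\le K}|F_Q(z)-\varphi(z)|$ satisfies $Ee_K(Q)\to0$ as $R\to\infty$.

*Proof:* Pack squares $Q$ of side $R$ into a square $Q_0$ of side $L$, leaving $y$ points of $P\cap Q_0$ uncovered. Let $\sigma$ equal a constant $z_Q$ on each $Q$ and vanish elsewhere. Join networks for the small squares by a directed tour through all the centres and uncovered points. By (F1),

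$$N\big((P\cap Q_0)\cup\{x_{Q_0}\},\partial\sigma\big)\le R^2\sum_QF_Q(z_Q)+cL\sqrt{L^2/R^2+y+1}.\tag{3}$$

Use a grid and take all $z_Q=z$. The uncovered area is $O(LR)$, so $\limsup_L\varphi_L(z)\le\varphi_R(z)+c/R$. Hence the limit exists. Using a rotated grid shows that it is radial.

Applying the law of large numbers to (3), and then letting $R$ grow, gives $E(F_{Q_0}(z)-\varphi(z))_+\to0$. Since the means converge, $F_{Q_0}(z)\to\varphi(z)$ in $L^1$. The Lipschitz property then gives the claim about $e_K$.

For convexity, it suffices by radial symmetry to compare $z$ with $z\pm w$ for horizontal $w$. Let $L/R$ be even, and use $z+w$ and $z-w$ in alternate rows of $Q_0=[0,L]^2$. For 1-Lipschitz $f$, the function $f(L,\cdot)-f(0,\cdot)$ is 2-Lipschitz. Pairing adjacent rows therefore gives $\|\partial\sigma-\partial(z1_{Q_0})\|\le|w|LR$. Now (3) yields $2\varphi(z)\le\varphi(z+w)+\varphi(z-w)$.

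Finally, $\varphi(0)=\beta$ by (F2), and (2) follows. ■

We next describe the Gaussian model (compare [3]). Let $\theta$ range over the unit circle, and let $z^\perp$ denote $z$ rotated by a right angle. Give the odd real functions on the circle the inner product $\langle f,g\rangle=\frac1\pi\int fg\,d\theta$. Let $(W_r)_{0\le r\le1}$ be a cylindrical Brownian motion on this space, that is, a sequence of independent standard Brownian motions indexed by an orthonormal basis.

A *control* is a square-integrable process $a_r$, predictable for the filtration of $W$, with values in the even functions on the circle. Define the random vectors

$$G(a)=\int_0^1\langle a_r(\theta)\,\theta,\ dW_r\rangle\in\mathbf R^2,\qquad Z=G(1).$$

Then $Z$ is standard normal. Every odd vector-valued function on the circle is uniquely $a\theta+b\theta^\perp$ with $a,b$ even. Martingale representation and the Itô isometry thus give the orthogonal decomposition

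$$L^2(\Omega;\mathbf R^2)=\mathbf R^2\oplus\{G(a)\}\oplus\{G(b)^\perp\}.\tag{4}$$

Call $\psi$ *admissible* if it is radial, convex and 1-Lipschitz, and $\psi(z)-|z|$ is nonnegative and bounded. Define

$$V(\psi)=\inf_bE\psi\big(Z+G(b)^\perp\big),\qquad\gamma=V(|\cdot|),\qquad\Psi(t)=\inf_bE\varphi\big(\sqrt t\,(Z+G(b)^\perp)\big).$$

The convex conjugate $\psi^*$ is infinite outside the closed unit disc. On that disc it is bounded, and it is continuous because it is radial, convex and lower semicontinuous. Fenchel duality in $L^2$ and (4) provide a random vector $p=p_0+G(a)$ such that

$$|p|\le1\ \text{ a.s.},\qquad V(\psi)=E[p\cdot Z-\psi^*(p)].\tag{5}$$

**Proposition III.2:** $\Psi$ is continuous and strictly increasing, $\Psi(0)=\beta$, $\gamma>0$, and $\gamma\sqrt t\le\Psi(t)\le\gamma\sqrt t+\beta$.

*Proof:* The value at zero and the last bounds follow from (2).

Fix $b$, put $v=\theta+b\theta^\perp$, and let $Y_r=\int_0^r\langle v,dW\rangle$. Since $v\cdot\theta=1$, the Cauchy-Schwarz inequality gives, for positive definite $H$,

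$$\frac1{2\pi}\int v^{\mathsf T}Hv\,d\theta\ \ge\ \frac1{2\pi}\int\frac{d\theta}{\theta^{\mathsf T}H^{-1}\theta}=\sqrt{\det H}.$$

Fix $K>0$ and let $g(z)=\exp(\lambda|z-z_0|^2)$ with $|z_0|=K+1$. For $|z|\le K$ we have $\det D^2g\ge\lambda^3g^2$. By Itô's formula, $e^{-\lambda^{3/2}r}g(Y_r)$ is a submartingale until the first time $r_K$ at which $|Y_r|=K$. Therefore

$$1\le g(0)\le e^{\lambda(2K+1)^2}\big(\Pr(r_K\le1)+e^{-\lambda^{3/2}}\big).$$

Taking $\lambda$ large gives $\Pr(r_K\le1)\ge c_K>0$, uniformly in $b$.

By optional stopping, $\gamma\ge c_1$. Likewise, for $t>0$ and $K=(\beta+1)/\sqrt t$, the inequality $\varphi(z)-\beta\ge(|z|-\beta)_+$ gives $\Psi(t)\ge\beta+c_K$. The function $x\mapsto\Psi(x^2)=\inf_bE\varphi(xZ+G(b)^\perp)$ is finite, even and convex on $\mathbf R$, and its only minimum is at zero. So it is continuous, and strictly increasing for $x\ge0$. ■

## IV. THE OPTIMAL COST OF MDTHPP

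Our main result is the following.

**Theorem IV.1:** Let the depots, terminals and destinations be independent and uniform in the unit square, with Euclidean costs. For any sequence $1\le k=k(n)\le n$, with $t$ as in (1) and $n/0=\infty$,

$$\frac{C_{opt}}{\sqrt n\,\Psi(t)}\to1\quad\text{in probability as }n\to\infty.$$

**Corollary IV.1:** In the same model, with random quantities converging in probability:

- i. $C_{opt}/\sqrt n\to\beta$ if and only if $k=o(n/\ln n)$.
- ii. If $k\sim\kappa n/\ln n$ with $0<\kappa<\infty$, then $C_{opt}/\sqrt n\to\Psi(\kappa/4\pi)>\beta$.
- iii. If $k\ln n/n\to\infty$, then $C_f/C_{opt}\to1$, and the solution built in Lemma II.1(i) is asymptotically optimal. If moreover $\ln(n-k+1)/\ln n\to\alpha$, then

$$\frac{C_{opt}}{\|T-D\|}\to\min\{2,\sqrt{7-6\alpha}\}.$$

## V. PROOFS

### A. Reduction to a flow problem

For admissible $\psi$, define

$$\Phi_\psi(\mu)=\inf_{\sigma\in L^1(S;\mathbf R^2)}\Big\{\int_S\psi(\sigma)+\|\mu-\partial\sigma\|\Big\}.$$

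This is 1-Lipschitz in $\mu$. Also $\Phi_{|\cdot|}(\mu)=\|\mu\|$ and $\Phi_\varphi(0)=\beta$.

**Proposition V.1:** If $k=O(n/\ln n)$, then $N(U\cup D\cup T,m)/\sqrt n=\Phi_\varphi(m/\sqrt n)+o_P(1)$.

*Proof:* See the appendix. ■

### B. Evaluation of the flow problem

For $\xi\in\mathbf Z^2\setminus\{0\}$, write $\hat\mu(\xi)=\int e^{-2\pi i\xi\cdot x}d\mu$. Let $\mu_{\le\lambda}$ be the Fourier sum over $0<|\xi|\le\lambda$, regarded as a function on $S$. Put

$$\zeta=\tfrac{2k}{n}U-D-T.$$

The coefficients $\hat m(\xi),\hat\zeta(\xi)$ are centred and mutually orthogonal, with $E|\hat m(\xi)|^2=2k$ and $E|\hat\zeta(\xi)|^2=2k+4k^2/n$. For a function $h$ of mean zero on $S$, let $\sigma^h$ be the restriction to $S$ of the periodic field $\nabla(-\Delta)^{-1}h$.

The next lemma uses the smoothing method of [2], [7].

**Lemma V.1:** (i) Let $h\in L^2(\Omega\times S)$ have spatial mean zero and orthogonal Fourier coefficients with $E|\hat h(\xi)|^2\le\bar v$. Then $E\|h-\partial\sigma^h\|\le c\sqrt{\bar v}$. Consequently,

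$$E\|h\|\le c\sqrt{\bar v}+\Big(\sum_\xi E|\hat h(\xi)|^2/|\xi|^2\Big)^{1/2}.$$

(ii) For $\mu\in\{m,\zeta\}$, we have $E\|\mu-\mu_{\le\sqrt k}\|\le c\sqrt k$.

*Proof:* (i) Let $f$ be 1-Lipschitz. Integration by parts leaves only boundary terms in $(\partial\sigma^h-h)(f)$. The vertical sides contribute $\int_0^1\sigma^h_1(0,y)g(y)\,dy$, where $g=f(1,\cdot)-f(0,\cdot)$ satisfies $|g|\le1$ and $|g'|\le2$. With $I(y)=\int_0^y\sigma_1^h(0,\cdot)$, this is at most $|I(1)|+2\int_0^1|I|$. Moreover,

$$EI(y)^2\le c\bar v\sum_{\xi:\,\xi_1\ne0}\xi_1^{-2}(1+\xi_2^2)^{-1}\le c\bar v.$$

The horizontal sides are treated in the same way. The consequence follows from Parseval's identity.

(ii) Let $q$ be the uniform density on a centred square of side $k^{-1/2}$, and convolve periodically. The total variation of $\mu$ is at most $4k$. The mass of each atom moves by at most $k^{-1/2}$, unless it wraps around, which has probability $O(k^{-1/2})$. Thus $E\|\mu-\mu*q\|\le c\sqrt k$.

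Apply (i) to $\mu*q-\mu_{\le\sqrt k}$. For $|\xi|\le\sqrt k$ use $|\hat q(\xi)-1|\le c|\xi|/\sqrt k$. For the other frequencies use $\sum|\hat q(\xi)|^2\le k$. ■

For the rest of this subsection, let $k\to\infty$, let $1\le\Lambda\le\sqrt k$ be deterministic, and fix $\omega\in\{0,1,-1\}$. Define

$$\eta=\eta^\omega=s^{-1}\big(m_{\le\sqrt k}+\omega(\zeta_{\le\sqrt k}-\zeta_{\le\Lambda})\big),\qquad v(\xi)=E|\hat\eta(\xi)|^2,$$

where $s>0$ is chosen so that $\sum_\xi v(\xi)/(8\pi^2|\xi|^2)=1$. Comparing sums with integrals gives

$$s^2=\frac k{4\pi}\Big(\ln k+\omega^2\big(2+\tfrac{4k}n\big)\ln\frac{\sqrt k}\Lambda\Big)+O(k).\tag{6}$$

On its support, $v$ is a radial step function with at most two values, both $O(1/\ln k)$.

Divide $[0,1]$ into $J$ equal intervals. For a smooth even function $a$ on the circle, let $G_j(a)$ be the contribution of the $j$th interval to $G(a)$. Call a control *simple* if, for some $J$, it equals a finite sum $\sum_l\chi_{jl}a_l$ on each interval $j$. Here the $a_l$ are smooth and even, and $\chi_{jl}$ is a bounded smooth function, with bounded gradient, of finitely many $G_i(a')$ with $i<j$. Simple controls are dense among all controls, because the components of the functions $a'\theta$ span a dense subspace of the odd functions.

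**Lemma V.2:** For each simple control $a$ there are random smooth periodic functions $u=u^\omega$ such that:

- i. $\sup_xE|u(x)|^2\to0$.
- ii. $\int_Sg(\sigma^\eta,\nabla u)\to Eg(Z,G(a))$ in probability, for every continuous $g$ of at most quadratic growth.
- iii. $E\int_S|u^{1}-u^{-1}|^2=O(\Lambda^{-2}/\ln k)$.

*Proof:* Choose radii $0=\lambda_0<\dots<\lambda_J=\sqrt k$ so that each annulus carries $1/J+o(1)$ of the sum $\sum v(\xi)/(8\pi^2|\xi|^2)$. Use the same radii for $\omega=\pm1$. Put

$$B_j=\{\xi:(1+\lambda_{j-1})\ln k<|\xi|\le\lambda_j\},\qquad u_j^{a'}(x)=\sum_{\xi\in B_j}a'\Big(\frac\xi{|\xi|}\Big)\frac{\hat\eta(\xi)e^{2\pi i\xi\cdot x}}{4\pi^2|\xi|^2}.$$

The omitted frequencies carry $O(\ln\ln k/\ln k)$ of that sum. So for the constant function $a'=1$, the difference $\sigma^\eta-\sum_j\nabla u_j^{a'}$ tends to zero in mean square.

Consider a real sum $X=\sum_\xi c_\xi\hat\eta(\xi)$ with $|c_\xi|\le A/|\xi|$. It is a sum of independent centred terms, one for each of the $n+2k$ points. Each term is bounded by $cA\sqrt k/s=O(A/\sqrt{\ln k})$, and the total variance is $O(A^2)$. Hence

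$$(EX^4)^{1/4}\le cA.\tag{7}$$

In particular, the Lindeberg theorem applies to any finite collection of the gradients $\nabla u_j^{a'}(x)$. Different bands are uncorrelated. Within a band, the covariance for $a',a''$ is, with $\theta=\xi/|\xi|$,

$$\sum_{\xi\in B_j}a'a''\,\theta\theta^{\mathsf T}\frac{v(\xi)}{4\pi^2|\xi|^2}\ \longrightarrow\ \frac1{\pi J}\int a'a''\,\theta\theta^{\mathsf T}d\theta.$$

Thus these gradients converge jointly in law to the $G_j(a')$. By Parseval's identity, their covariance at two points $x,y$ has squared $L^2(dx\,dy)$ norm at most $c\sum v(\xi)^2|\xi|^{-4}\to0$. At two independent uniform points, they therefore converge to independent copies. It follows that spatial averages of bounded continuous functions of these gradients converge in mean square to the Gaussian expectations.

Define $u=\sum_{j,l}\chi_{jl}\,u_j^{a_l}$, where each argument $G_i(a')$ of $\chi_{jl}$ is replaced by $\nabla u_i^{a'}(x)$. For $i<j$, (7) gives

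$$\|u_j^{a_l}(x)\|_{L^4(\Omega)}\le\frac c{(1+\lambda_{j-1})\ln k},\qquad\|D^2u_i^{a'}(x)\|_{L^4(\Omega)}\le c\lambda_{j-1}.$$

This proves (i). It also shows that $\nabla u-\sum\chi_{jl}\nabla u_j^{a_l}\to0$ in mean square. The last sum and $\sigma^\eta$ are bounded in $L^4$ by (7). Uniform integrability now gives (ii).

For (iii), note that $\eta^1$ and $\eta^{-1}$ agree at frequencies up to $\Lambda$. If $\lambda_{j-1}\le\Lambda$, the coefficients $\chi_{jl}$ agree for the two signs, and these frequencies cancel in the $j$th term of the difference. If $\lambda_{j-1}>\Lambda$, the band $B_j$ contains no such frequency. The $\chi_{jl}$ are bounded, so the mean square difference is at most $(c/\ln k)\sum_{|\xi|>\Lambda}|\xi|^{-4}$. ■

**Proposition V.2:** (i) For admissible $\psi$, we have $\Phi_\psi(\eta)\to V(\psi)$ in probability. In particular, $\|\eta\|\to\gamma$.

(ii) For each $\gamma'<\gamma$, whp there are 1-Lipschitz functions $f^1,f^{-1}$ with

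$$\eta^1(f^1)\ge\gamma',\qquad\eta^{-1}(f^{-1})\ge\gamma',\qquad\sup|f^1-f^{-1}|\le1/\Lambda.$$

*Proof:* By Lemma V.1(i), $\|\eta-\partial\sigma^\eta\|=o_P(1)$.

*Upper bound.* Take the function $u$ belonging to a simple control $b$, and put $\sigma=\sigma^\eta+(\nabla u)^\perp$ on $S$. Integration by parts gives $\|\partial\sigma-\partial\sigma^\eta\|\le\int_{\partial S}|u|=o_P(1)$. By Lemma V.2(ii),

$$\Phi_\psi(\eta)\le E\psi(Z+G(b)^\perp)+o_P(1).$$

Density of the simple controls gives the upper bound.

*Lower bound.* For every 1-Lipschitz $f$, the inequality $\psi(\sigma)\ge\sigma\cdot\nabla f-\psi^*(\nabla f)$ gives

$$\Phi_\psi(\eta)\ge\eta(f)-\int_S\psi^*(\nabla f)\ge\int_SH(\sigma^\eta,\nabla f)-o_P(1).\tag{8}$$

Here $H(z,w)=z\cdot\bar w-\psi^*(\bar w)$, and $\bar w$ is the point of the closed unit disc nearest to $w$. The function $H$ is continuous and $|H(z,w)|\le|z|+c$. The error term in (8) does not depend on $f$.

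Take $p=p_0+G(a)$ from (5), and note that $|p_0|\le1$. Fix $\varepsilon>0$, with $\delta$ as in (F4). Choose a simple control $a'$ such that $p'=p_0+G(a')$ is within $\min\{\varepsilon,\delta/2\}$ of $p$ in $L^2$. Let $u$ belong to $a'$.

Let $0\le\vartheta\le1$ be a fixed smooth function supported in $S$ and equal to 1 on all of $S$ except an area $\varepsilon$. Put $g(x)=p_0\cdot x+\vartheta(x)u(x)$. By convexity and Lemma V.2,

$$\int_{\mathbf R^2}(|\nabla g|-1)_+\le\int_S(|p_0+\nabla u|-1)_++\int_S|u\nabla\vartheta|\le\delta/2+o_P(1).$$

By (F4), whp there is a 1-Lipschitz $f$ that equals $(p_0\cdot x+u)/(1+\varepsilon)$ on $S$ outside a set of area at most $2\varepsilon$. The gradients agree almost everywhere outside this set. Since $\int_S|\sigma^\eta|^2\to2$, the Cauchy-Schwarz inequality on the exceptional set gives

$$\int_SH(\sigma^\eta,\nabla f)\ge EH\Big(Z,\frac{p'}{1+\varepsilon}\Big)-c\sqrt\varepsilon-o_P(1).\tag{9}$$

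As $\varepsilon\to0$, the expectation tends to $EH(Z,p)=V(\psi)$. This proves (i).

*The two potentials.* Take $\psi=|\cdot|$, so that $\psi^*=0$ on the disc. Construct $f^1$ and $f^{-1}$ as above, from the same $p_0$ and $a'$. By Lemma V.2(iii) and Markov's inequality, the part of $S$ where $|f^1-f^{-1}|>1/\Lambda$ has area at most $4\varepsilon+o_P(1)$.

Replace $f^{-1}$ by the pointwise median of $f^1-1/\Lambda$, $f^{-1}$ and $f^1+1/\Lambda$. This function is 1-Lipschitz and within $1/\Lambda$ of $f^1$. Its exceptional set still has area $O(\varepsilon)+o_P(1)$, so (9) remains valid. Taking $\varepsilon$ small proves (ii). ■

### C. The two coupled assignments

**Proposition V.3:** If $k\ln k/n\to\infty$, then $C_2/\sqrt{nt}\to\gamma$ in probability.

*Proof:* Eventually $k\ge n/\ln n$. Take $\omega=\pm1$ and

$$\Lambda=\min\big\{\sqrt k,\ \max\{1,(n-k)/\sqrt n\}\big\}.$$

Put $\ell=\ln\min\{\sqrt n,n/(n-k)\}$. Then $\ln(\sqrt k/\Lambda)=\ell+O(\ln\ln n)$ and $(1-k/n)\ell\le1$. Hence (6) gives $s^2\sim nt$, and $\sqrt n=o(s)$.

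For any $\nu$ feasible for $C_2$, put $\rho=\zeta_{\le\Lambda}+2(\nu-\frac knU)$. By Lemma V.1(ii), the identities

$$2(\nu-D)=s\eta^1+\rho,\qquad2(T-\nu)=s\eta^{-1}-\rho\tag{10}$$

hold up to errors of norm $O_P(\sqrt k)$ that do not depend on $\nu$.

*Lower bound.* Since $0\le\nu\le U$, the total variation of $\nu-\frac knU$ is at most $2\min\{k,n-k\}\le2\Lambda\sqrt n$. By Parseval's identity, that of $\zeta_{\le\Lambda}$ is $O_P(\Lambda\sqrt k)$. The potentials of Proposition V.2(ii) therefore satisfy $|\rho(f^1-f^{-1})|=O_P(\sqrt n)$, uniformly in $\nu$. Test the identities (10) against $f^1$ and $f^{-1}$ respectively, and add. This gives $C_2\ge\gamma's-o_P(s)$ for every $\gamma'<\gamma$.

*Upper bound.* By (10) and Proposition V.2(i), it suffices to find a feasible $\nu$ with $\|\rho\|=o_P(s)$. Put $\lambda=\Lambda/\ln^2n$ and $h=\zeta_{\le\lambda}$. Lemma V.1(i) gives

$$\|\zeta_{\le\Lambda}-h\|=O_P(\sqrt{k\ln\ln n})=o_P(s).$$

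We claim that whp

$$\sup|h|\le\min\{k,n-k\}/\ln n.\tag{11}$$

If $\lambda<1$, then $h=0$. Otherwise $\Lambda\sqrt k\le\min\{k,n-k\}$. Each $h(x)$ is a sum of independent centred terms bounded by $c\lambda^2$, with total variance at most $ck\lambda^2$. By Bernstein's inequality, $|h(x)|$ exceeds $\frac12\lambda\sqrt k\ln n$ with probability at most $2e^{-(\ln n)^2/c}$. The function $h$ is always $O(n^{5/2})$-Lipschitz, so a union bound over a grid of mesh $n^{-3}$ proves (11).

Let $\Pi$ be the Markov kernel of an optimal transport from $n1_S$ to $U$. The measure $\Pi h$ has total mass zero and satisfies $|\Pi h|\le(\sup|h|/n)\,U$. By (F3),

$$\|\Pi h-h\|\le\frac{\sup|h|}n\,\|U-n1_S\|=o_P(\sqrt n).$$

By (11), $\nu=\frac knU-\frac12\Pi h$ is feasible whp. For this choice, $\rho=\zeta_{\le\Lambda}-\Pi h$ has norm $o_P(s)$. ■

### D. Proof of the main result

*Proof of Theorem IV.1:* By passing to subsequences, we may assume that $k\ln k/(4\pi n)\to\tau\in[0,\infty]$.

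If $\tau=\infty$, then $t\to\infty$. The claim follows from Lemma II.1(i) and Propositions V.3 and III.2.

If $\tau<\infty$, then $k=O(n/\ln n)$ and $t\to\tau$. Lemma II.1(ii) and Proposition V.1 give

$$C_{opt}/\sqrt n=\Phi_\varphi(m/\sqrt n)+o_P(1).$$

For $\tau=0$, the right side tends to $\Phi_\varphi(0)=\beta$ by (F3). For $\tau>0$, take $\omega=0$. By (6), (F3) and Lemma V.1(ii), $\|m/\sqrt n-\sqrt\tau\,\eta\|=o_P(1)$. The function $\psi(z)=\varphi(\sqrt\tau z)/\sqrt\tau$ is admissible, and Proposition V.2(i) gives

$$\Phi_\varphi(\sqrt\tau\,\eta)=\sqrt\tau\,\Phi_\psi(\eta)\to\sqrt\tau\,V(\psi)=\Psi(\tau).$$

Continuity of $\Psi$ completes the proof. ■

*Proof of Corollary IV.1:* Parts (i) and (ii) follow from the theorem and Proposition III.2. In (iii), we have $\sqrt n=o_P(C_2)$, so Lemma II.1(i) gives the first claims. Proposition V.2(i) with $\omega=0$ and Lemma V.1(ii) give $\|m\|\sim\gamma\sqrt{k\ln k/4\pi}$. The square of $C_{opt}/\|m\|$ therefore tends to $1+6\min\{\frac12,1-\alpha\}$. ■

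## VI. APPENDIX

*Proof of Proposition V.1:* Enlarge the picture by the factor $L=\sqrt n$, keeping the names of the point sets, and let $S_L=[0,L]^2$. Then $k=o(L^2)$, and $\|m\|=O_P(L^2)$ by (F3).

Couple $U$ with $X=P\cap S_L$ so that they differ in $O_P(L)$ points. By (F1), the values of $N(\cdot,m)$ on $U\cup D\cup T$, on $X\cup D\cup T$ and on $X$ differ by $o_P(L^2)$. We must show that they are within $o_P(L^2)$ of

$$\Phi=\inf_\sigma\Big\{\int_{S_L}\varphi(\sigma)+\|m-\partial\sigma\|\Big\}.$$

All these quantities are $O_P(L^2)$.

*Step 1: from a field to a network.* Take $\sigma$ within 1 of the infimum. By (2), $\int|\sigma|=O_P(L^2)$. Fix $K$, $M$ and $R$. Let $\sigma'$ be the mollification of $\sigma$ at radius $MR$, and let $\sigma''$ be the average of $\sigma'$ over the cells of a grid of side $R$. Convolution does not increase $\|\cdot\|$, and $\int|\sigma''-\sigma'|\le cR\int|\nabla\sigma'|$. Hence

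$$\|m-\partial\sigma''\|\le\|m-\partial\sigma\|+2kMR+\frac cM\int|\sigma|.$$

By Jensen's inequality, neither $\int_{\mathbf R^2}(\varphi(\sigma)-\beta)$ nor $\int|\sigma|$ increases when $\sigma$ is replaced by $\sigma''$.

Both $S_L$ and the support of $\sigma''$ lie in a deterministic square of side $L+O(MR)$ that is a union of cells. For each cell $Q$ and every $z$,

$$F_Q(z)\le\varphi(z)+e_K(Q)+\beta|z|/K.$$

Indeed, for $|z|>K$ this follows from $F_Q(z)\le F_Q(0)+|z|$. Applying (3) gives

$$N(X,m)\le\Phi+\Big(\frac cM+\frac\beta K\Big)\int|\sigma|+R^2\sum_Qe_K(Q)+\frac{cL^2}R+o(L^2).$$

Choose $K$ and $M$ large, then $R$ large. Proposition III.1 and Markov's inequality give $N(X,m)\le\Phi+o_P(L^2)$.

*Step 2: a local estimate for a network.* Take a network $\Gamma$ through $X\cup D\cup T$ with $\partial\Gamma=m$ and length within 1 of the infimum. Let $Q(x,R)$ be the square with centre $x$ and side $R$. Let $\ell_R(x)$ be $R^{-2}$ times the length of $\Gamma$ in that square. Let $z_R(x)$ be $R^{-2}$ times the sum of the displacement vectors of the pieces of arcs in it. Then

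$$|z_R|\le\ell_R,\qquad\int\ell_R=|\Gamma|,\qquad\|m-\partial z_R\|\le2kR.\tag{12}$$

The last bound holds because $\partial z_R$ is the average of $m$ over translations by $Q(0,R)$.

Suppose $Q=Q(x,R)\subseteq S_L$, and write $z=z_R(x)$. Let $\Gamma_Q$ consist of the pieces of arcs in $Q$, and put $\Delta_x=\partial\Gamma_Q-\partial(z1_Q)$. Add a directed loop around the boundary of $Q$, subdivided where $\Gamma$ meets it. Add round trips from this loop to $x$ and, if necessary, to one vertex of $\Gamma_Q$. The result is a network, so

$$F_Q(z)\le\ell_R(x)+c/R+R^{-2}\|\Delta_x\|.\tag{13}$$

To bound $\|\Delta_x\|$, fix an integer $M>4$ and put $d=R/\sqrt M$. Let $A$ be the layer of width $d$ inside the boundary of $Q$, and let $\chi=\min\{1,\operatorname{dist}(\cdot,Q^c)/d\}$. For 1-Lipschitz $f$, let $f_d$ be its mollification at radius $d$, and write

$$f=\chi(f-f_d)+(1-\chi)(f-f_d)+f_d.$$

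We apply $\Delta_x$ to the three terms.

- The first vanishes outside the interior of $Q$, so $\Delta_x$ and $m$ agree on it. It contributes at most $d\,|m|(Q)$.
- The second is 3-Lipschitz and vanishes on $Q\setminus A$. It contributes at most $3(|\Gamma\cap A|+|z|\operatorname{area}A)$.
- For the third, divide $Q$ into $M^2$ equal squares with centres $x'$. On each, $\nabla f_d$ is within $c/\sqrt M$ of a vector of norm at most 1. The contribution is at most $R^2\big(\operatorname{osc}_R(x)+c\,\ell_R(x)/\sqrt M\big)$, where

$$\operatorname{osc}_R(x)=M^{-2}\sum_{x'}|z_{R/M}(x')-z_R(x)|.$$

Let $\mathcal G_R$ be the set of $x$ with $Q(x,R)\subseteq S_L$ and $|z_R(x)|\le K$. The layer $A$ has area at most $4R^2/\sqrt M$, so Fubini's theorem gives

$$\int_{\mathcal G_R}R^{-2}\|\Delta_x\|\,dx\le2kR+\frac{c|\Gamma|}{\sqrt M}+\int_{\mathcal G_R}\operatorname{osc}_R.\tag{14}$$

*Step 3: choice of scale.* Let $R_j=R_0M^j$, $h(z)=\sqrt{1+|z|^2}-1$ and $I_j=\int_{\mathbf R^2}h(z_{R_j})$. Then $0\le I_j\le|\Gamma|$. Put

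$$B(w,z)=h(w)-h(z)-\nabla h(z)\cdot(w-z)\ge0.$$

For almost every $x$, the vector $z_{R_j}(x)$ is the mean of the $z_{R_{j-1}}(x')$. Therefore

$$I_{j-1}-I_j=\int M^{-2}\sum_{x'}B\big(z_{R_{j-1}}(x'),z_{R_j}(x)\big)\,dx.$$

Given $J$, this is at most $|\Gamma|/J$ for some $1\le j\le J$.

For $|z|\le K$ and any $\varepsilon>0$, we have $|w-z|\le\varepsilon+c_{K,\varepsilon}B(w,z)$ for all $w$. Indeed, $B$ has a positive minimum on the compact set $\{|z|\le K,\ |w-z|=\varepsilon\}$, and it is convex along rays from $z$. For $R=R_j$ we conclude that

$$\int_{\mathcal G_R}\operatorname{osc}_R\le\varepsilon L^2+c_{K,\varepsilon}|\Gamma|/J.\tag{15}$$

*Step 4: from the network to a field.* With this $R$, take $\sigma=z_R1_{S_L}$. By (12),

$$\|m-\partial\sigma\|\le2kR+\int_{\mathbf R^2\setminus S_L}\ell_R.$$

On $\mathcal G_R$, use $\varphi(z_R)\le F_Q(z_R)+e_K(Q)$ together with (13)-(15). The rest of $S_L$ has area at most $|\Gamma|/K+4LR$, and there $\varphi(z_R)\le\ell_R+\beta$. Adding these bounds, with all parameters fixed, we get

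$$\Phi\le|\Gamma|\Big(1+\frac\beta K+\frac c{\sqrt M}+\frac{c_{K,\varepsilon}}J\Big)+\Big(\varepsilon+\frac c{R_0}\Big)L^2+\sum_{j=1}^J\int_{S_L}e_K(Q(x,R_j))\,dx+o(L^2).$$

Choose $K$ and $M$ large and $\varepsilon$ small, then $J$ large, and finally $R_0$ large. By Proposition III.1, the sum then has expectation at most an arbitrarily small multiple of $L^2$. Since $|\Gamma|=O_P(L^2)$, it follows that $\Phi\le|\Gamma|+o_P(L^2)$. Together with Step 1, this proves the proposition. ■
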